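# Learning from sharp likelihoods via simulation: rate optimal jittering in smooth models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling importance resampling (SIR) uses $n$ draws from a prior to estimate a posterior distribution function. Its mean squared error is of order $R/n$, where $R$ is the second moment of the normalised weights. Flury and Shephard (2009) showed that jittering reduces this error by a higher order term. We show that when $R$ is large, jittering can reduce the leading term by a power of $n$. Suppose that the $p$-dimensional prior and log-likelihood are three times differentiable, with suitable bounds. Suppose also that the likelihood concentrates about one point, where the prior is positive, in a peak of width at least $2^{-n^{1/(p+6)}}$. Applying the likelihood in stages, with Gaussian jitter between them, then gives a mean squared error of order $\min\{R/n,\,n^{-6/(p+6)}\}$. In the worst case over these models, no method which sees the prior only through $n$ independent draws has a better rate. For regular models with independent and identically distributed data we obtain a one-pass filter for a static parameter, whose error bound grows only as a power of the logarithm of time.

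Keywords: Importance sampling, jittering, minimax rate, particle degeneracy, particle filter, static parameters

## 1 Introduction

Most particle filters are built on the SIR algorithm of Rubin (1987), which degenerates when the likelihood is much narrower than the prior. For a time invariant state this eventually happens however many particles are used. Gordon, Salmond, and Smith (1993), Liu and West (2001) and Musso, Oudjane, and LeGland (2001) all respond by jittering the resampled particles. Flury and Shephard (2009), henceforth FS, derived the bias and variance of one jittered step. They found that the best bandwidth is proportional to $n^{-1/3}$ and removes a fraction of order $n^{-1/3}$ of the mean squared error. The leading term $R/n$, which is the source of degeneracy, is unchanged.

Here we attack the leading term. We keep the FS problem, the $n$ prior draws and the jittered step, but we apply the step several times, to successive factors of the likelihood. The models we cover are smooth and have a single peak of width $2^{-m}$, as set out in Assumption 1. For $m\le n^{1/(p+6)}$ we prove the finite sample bound

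$$\text{mean squared error}\ \le\ C\min\left\{\frac Rn,\ n^{-6/(p+6)}\right\}.$$

Two lower bounds accompany it. A single jittered step cannot attain this rate with any non-random bandwidths. No method based on $n$ independent prior draws improves on it in the worst case.

Our results belong to the literature on the cost of importance sampling and on learning static parameters. Agapiou, Papaspiliopoulos, Sanz-Alonso, and Stuart (2017) give the general bound $4R/n$ for importance sampling, and Chatterjee and Diaconis (2018) identify the sample size below which it fails. Refined smoothing of a distribution function (Azzalini (1981), Golubev and Levit (1996)) acts on second order terms. Refined resampling (Li, Wang, Deng, and Liu (2022), Li, Meng, and Liu (2026)) aims to reproduce the weighted sample, whose own error is the issue here. Markov chain moves (Chopin (2002)) and Laplace proposals (Schillings, Sprungk, and Wacker (2020)) do cope with sharp likelihoods, but they evaluate the prior density, which SIR does not need.

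For jittered filters, LeGland and Oudjane (2004) prove bounds which are uniform in time when the state is mixing, and Crisan and Míguez (2018) obtain Monte Carlo rates at a fixed horizon. Carmier, Kyrgyzov, and Cournède (2017) study resampling frequency in a Gaussian model, with calculations which leave out the Monte Carlo error. Gerber and Douc (2022) prove concentration at the target parameter, which does not imply an accurate posterior. We know of no earlier proof that jittered SIR attains the minimax rate as the likelihood sharpens.

Several ideas are borrowed. Factorising the likelihood and jittering between the factors is the "progressive correction" of Musso, Oudjane, and LeGland (2001), and Balakrishnan and Madigan (2006) use a related one-pass method for large data sets. Our variance calculation starts from the martingale decomposition in Del Moral (2004); see also Cérou, Del Moral, and Guyader (2011). The minimax bound uses Le Cam's two point method (e.g. Tsybakov (2009)), and its exponent is that of pointwise density estimation (Stone (1980)). Our contribution is the bandwidth schedule, the point at which jittering stops, and an error analysis which is uniform in the width of the likelihood.

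Section 2 shows what a single step cannot do. Section 3 gives the staged algorithm and the main results, and Section 4 applies them. Section 5 treats smoother models and lists the limitations. Section 6 concludes, and the longer proofs are collected in the Appendix.

## 2 Understanding a single jittered step

### 2.1 Properties

Let $\alpha\in\mathbb R^p$ have prior density $f(\alpha)$, likelihood $f(y|\alpha)$ and posterior distribution function $F(a|y)$. We can evaluate the likelihood, and we are given independent draws $\alpha^{(1)},\dots,\alpha^{(n)}$ from the prior. An estimator $H$ of $F$ will be judged by

$$\operatorname{risk}(H)=\sup_{a\in(-\infty,\infty]^p}\mathrm E\{H(a)-F(a|y)\}^2 .$$

The expectation is over the simulation, with $y$ fixed. Infinite coordinates are allowed, so all marginal distributions are covered.

With Gaussian jitter the FS estimator is

$$\widehat F(a)=\sum_{i=1}^nW^{(i)}\prod_{j=1}^p\Phi\!\left(\frac{a_j-\alpha^{(i)}_j}{h_j}\right),\qquad W^{(i)}=\frac{f(y|\alpha^{(i)})}{\sum_l f(y|\alpha^{(l)})},\tag{1}$$

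where $\Phi$ is the standard normal distribution function. When $h_j=0$ the factor is read as $I(\alpha_j^{(i)}\le a_j)$, which gives SIR. Write

$$R(a|y)=\int_{\alpha\le a}\left\{\frac{f(y|\alpha)}{f(y)}\right\}^2f(\alpha)\,\mathrm d\alpha,\qquad R=R(\infty|y).$$

For a fixed model, Proposition 2 of FS gives, up to smaller terms,

$$n\,\mathrm E(\widehat F-F)^2\approx(1-2F)R(a|y)+F^2R-\frac1{\sqrt\pi}\sum_jh_j\frac{\partial R(a|y)}{\partial a_j}+\frac n4\Big(\sum_jh_j^2\frac{\partial^2F}{\partial a_j^2}\Big)^2 .\tag{2}$$

The first two terms do not involve the bandwidths.

### 2.2 Sharp likelihoods

Suppose the likelihood is written as a product of $m\ge1$ factors,

$$f(y|\alpha)\propto\ell_1(\alpha)\cdots\ell_m(\alpha),\qquad \ell_k=e^{-U_k},$$

each carrying about four times as much information as the one before. The factors may be powers of one likelihood or blocks of observations. Norms of derivatives are operator norms.

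**Assumption 1** *There are constants $\kappa,K\ge1$, an integer $\beta\ge3$ and a point $\alpha^*$ for which the following hold. Here $d(\alpha)=\min(|\alpha-\alpha^*|,1)$, and the factors are scaled so that $U_k(\alpha^*)=0$.*

*(i) The prior density is $\beta$ times continuously differentiable and $f(\alpha^*)\ge1/\kappa$. Its derivatives of orders $0,\dots,\beta$ are bounded by $\kappa$, and those of orders one and two have $L^1$ norm at most $\kappa$.*

*(ii) Each $U_k$ is $\beta$ times continuously differentiable, with $\|\nabla^jU_k(\alpha)\|\le\kappa2^{jk}$ for all $\alpha$ and $2\le j\le\beta$.*

*(iii) $U_k(\alpha)\ge4^kd(\alpha)^2/\kappa-K2^kd(\alpha)$ for all $\alpha$ and $k$.*

We take $\beta=3$ unless we say otherwise. No convexity is assumed, so the prior may be multimodal and the likelihood may have local maxima. The constant $K$ allows the peak of each factor to be displaced from $\alpha^*$, as happens with random data. The algorithm will not use $\alpha^*$, $\kappa$ or $K$.

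Throughout, $C$ denotes a number of the form $\exp(cK^2)$, where $c$ depends only on $p$, $\kappa$ and $\beta$ and may change between appearances. In particular, **$C$ depends on neither $n$ nor $m$**. Appendix A.2 shows that

$$2^{mp}/C\le R\le C\,2^{mp}.\tag{3}$$

### 2.3 Degeneracy survives one step

**Example 1** *Let the prior be $N(0,I_p)$ and let $f(y|\alpha)\propto\exp\{-|\alpha|^2/(2\sigma^2)\}$ with $\sigma=2^{-m}$. This is the Gaussian location example of FS, in $p$ dimensions, after $4^m$ observations with average zero. Put*

$$U_k(\alpha)=\tau_k\frac{|\alpha|^2}{2\sigma^2},\qquad \tau_k=\frac{3\cdot4^{k-1}}{4^m-1}.\tag{4}$$

*The $\tau_k$ sum to one and $\tfrac34 4^k\le4^m\tau_k\le4^k$. Hence Assumption 1 holds with $K=1$ and with $\kappa$ depending only on $p$ and $\beta$.*

The expansion (2) is for a fixed likelihood. The next result shows that its message holds for all $n$ and $m$.

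**Proposition 1** *In Example 1 there is a $c_p>0$ such that, for all $n,m\ge1$ and all non-random $h_1,\dots,h_p\ge0$,*

$$\operatorname{risk}(\widehat F)\ge c_p\min(1,R/n).$$

Proof. See Appendix A.1.

## 3 Staged jittering

### 3.1 Bias and variance

Choose an integer $b$ with $1\le b\le m$ and a non-random final bandwidth $h\ge0$. Put

$$\eta=2^{-b},\qquad J=m-b .$$

From now on a subscript on a particle denotes its stage, except in Appendix A.1.

1. Let $\alpha_1^{(1)},\dots,\alpha_1^{(n)}$ be the prior draws.
2. For $k=1,\dots,J$, sample $n$ times with replacement from the $\alpha_k^{(i)}$, with probabilities proportional to $\ell_k(\alpha_k^{(i)})$. Add independent $N(0,\eta^24^{-k}I_p)$ jitter to each draw, and call the results $\alpha_{k+1}^{(i)}$.
3. Weight the $\alpha_{J+1}^{(i)}$ by the remaining factors $\ell_{J+1}\cdots\ell_m$. Let $\check F$ be (1) computed from these particles and weights, with all bandwidths equal to $h$.

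At stage $k$ the posterior has width about $2^{-k}$, and the jitter is a fraction $\eta$ of this. Step 2 ends when the jitter has shrunk to $2^{-m}$, the width of the final posterior. If $b=m$ then step 2 is empty and $\check F$ is the FS estimator.

The following is our counterpart of their Proposition 2.

**Theorem 1** *Let Assumption 1 hold and suppose $b\le m\le2^b$. Then there is a non-random distribution function $\widetilde F$ such that*

$$\sup_a|\widetilde F(a)-F(a|y)|\le C\left\{\eta^3I(J>0)+(2^mh)^2\right\}\tag{5}$$

*and, for every $n\geq1$,*

$$\sup_a\mathrm E\{\check F(a)-\widetilde F(a)\}^2\le C\left\{\frac1{n\eta^p}+\frac{m^2}{(n\eta^p)^2}\right\}.\tag{6}$$

Proof. See Appendices A.2 and A.3.

There are two changes from (2). In the variance, $R$ has been replaced by $\eta^{-p}$, which is ours to choose. In the bias, the intermediate jitters cost $\eta^3$ rather than $\eta^2$.

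The extra power of $\eta$ comes from normalisation. The jitter at stage $J$ multiplies the density by a function $1+O(\eta^2)$ which varies on the scale $2^{-J}$. The final posterior is narrower than this by the factor $\eta$. Across it the function is therefore constant to within $O(\eta^3)$, and the constant cancels.

### 3.2 Choosing the bandwidth

Balancing $\eta^6$ against $1/(n\eta^p)$ gives $\eta\approx n^{-1/(p+6)}$. So we take

$$b=\min\left\{m,\left\lceil\frac{\log_2n}{p+6}\right\rceil\right\},\qquad 0\le h\le2^{-m}(n\eta^p)^{-1/4}.\tag{7}$$

**Theorem 2** *Let Assumption 1 hold, with $n\ge2$ and $m\le n^{1/(p+6)}$. Under (7),*

$$\operatorname{risk}(\check F)\le C\min\left\{\frac Rn,\ n^{-6/(p+6)}\right\}.$$

*The same bound holds for the empirical distribution function of $n$ independent draws from $\check F$.*

Proof. Both possible values of $b$ satisfy $m\le2^b$, so Theorem 1 applies. Since $\eta\ge n^{-1/(p+6)}/2$,

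$$\frac{m^2}{n\eta^p}\le\frac1{n\eta^{p+2}}\le2^{p+2}.$$

If $J>0$ then $\eta\le n^{-1/(p+6)}$, so $\eta^6\le1/(n\eta^p)$. Also $(2^mh)^4\le1/(n\eta^p)$. The risk is therefore at most $C/(n\eta^p)$, and

$$\frac1{n\eta^p}=\frac{2^{bp}}n\le\min\left\{\frac{2^{mp}}n,\ 2^pn^{-6/(p+6)}\right\}.$$

Now use (3). Drawing from $\check F$ adds at most $1/(4n)$ to the risk, and $R\ge1$. □

For a fixed model and large $n$, rule (7) sets $J=0$ and permits $h\propto n^{-1/3}$. The FS estimator and its second order gain are then retained. The two methods separate once $R$ exceeds the order $n^{p/(p+6)}$.

**Example 2 (Example 1 continued)** *Let $R$ be of order $n^\gamma$ for a fixed $\gamma>p/(p+6)$. By Proposition 1 and Theorem 2, staging divides the risk of (1), with its best non-random bandwidths, by at least a multiple of*

$$n^{\min(\gamma,1)-p/(p+6)} .$$

*For instance, if $p=1$ and $\gamma\ge1$, the risk of (1) stays away from zero while that of $\check F$ is $O(n^{-6/7})$.*

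### 3.3 Optimality

Let $\mathcal M_\beta(m)$ be the set of models which satisfy Assumption 1 with $K=1$, given values of $\kappa$ and $\beta$, and at most $m$ factors.

**Theorem 3** *There are $\kappa_0$ and $c>0$, depending only on $p$ and $\beta$, such that for $\kappa\ge\kappa_0$, $n\ge2$ and $m\ge1$,*

$$\inf_H\sup_{\mathcal M_\beta(m)}\operatorname{risk}(H)\ge c\min\left\{\frac{2^{mp}}n,\ n^{-2\beta/(2\beta+p)}\right\}.$$

*The infimum is over all estimators, randomised or not, which depend on the likelihood factors and on $n$ independent draws from the prior.*

Proof. See Appendix A.4.

For $\beta=3$ and $m\le n^{1/(p+6)}$ this matches Theorem 2 up to a constant. Resampling with Gaussian jitter is thus minimax rate optimal, even against methods which know the whole likelihood function and have unlimited computing time.

## 4 Illustrations

### 4.1 Small measurement noise

Let $f(y|\alpha)\propto\exp\{-\Psi(\alpha)/\sigma^2\}$ with $\sigma\le1/2$. Suppose $\Psi$ has bounded continuous second and third derivatives, $\Psi(\alpha^*)=0$ and $\Psi\ge c\,d^2$ for some $c>0$. Take $m=\lfloor\log_2(1/\sigma)\rfloor$ and $U_k=\tau_k\Psi/\sigma^2$, with $\tau_k$ as in (4).

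For any prior satisfying (i), Assumption 1 then holds with constants free of $\sigma$. Provided $\log_2(1/\sigma)\le n^{1/(p+6)}$, Theorem 2 gives

$$\operatorname{risk}(\check F)\le C\min\left\{\frac1{n\sigma^p},\ n^{-6/(p+6)}\right\}.$$

The algorithm evaluates $\Psi$ at most $n\log_2(1/\sigma)$ times.

### 4.2 On-line inference for a static parameter

Let $y_1,y_2,\dots$ be independent and identically distributed, and write

$$v(y,\alpha)=\log f(y|\alpha^*)-\log f(y|\alpha).$$

We use regularity conditions of the kind familiar from maximum likelihood theory.

**Assumption 2** *The prior satisfies Assumption 1(i), $v$ is three times continuously differentiable in $\alpha$, and:*

*(a) $\mathrm E\sup_\alpha\|\nabla^jv(y_1,\alpha)\|<\infty$ for $j=2,3$;*

*(b) $\nabla v(y_1,\alpha^*)$ has zero mean and finite variance, and $\mathrm E\nabla^2v(y_1,\alpha^*)$ is positive definite;*

*(c) $\mathrm E\inf_\alpha v(y_1,\alpha)>-\infty$, and for each $\delta>0$ there is a $t_0$ with $\mathrm E\inf_{|\alpha-\alpha^*|\ge\delta}\sum_{i=1}^{t_0}v(y_i,\alpha)>0$.*

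*These expectations are over the data.*

The Gaussian location model satisfies (a)–(c). So do Student $t$ location models, whose likelihoods can be multimodal; there (c) follows from the argument of Wald (1949) and Fatou's lemma.

At time $t\ge4$ put $m=\lfloor\log_4t\rfloor$ and cut the data after observations $4,4^2,\dots,4^{m-1}$. Let $\ell_k$ be the likelihood of the $k$th block. Let $\check F_t$ be the resulting estimator of $F(\cdot|y_1,\dots,y_t)$, using (7) with $h=0$.

**Proposition 2** *Under Assumption 2, for almost every data sequence there is a finite $c$ such that*

$$\operatorname{risk}(\check F_t)\le c\,(\log t)^c\,n^{-6/(p+6)}\qquad\text{for all }n\ge2,\ t\ge4 .$$

Proof. See Appendix A.5.

All the $\check F_t$ can be computed in one pass. Put $b_n=\lceil\log_2n/(p+6)\rceil$. Whenever stage $k$ of step 2 is used, its jitter has standard deviation $2^{-k-b_n}$, whatever the value of $t$. So the particles $\alpha_{k+1}^{(i)}$ can be generated once, at time $4^k$.

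We keep the latest $b_n+1$ sets of particles. Each particle carries the log-likelihood of the observations which have arrived since it was generated, and $\check F_t$ is read from the oldest set. Memory and work per observation are $O(n\log n)$, and no observation is stored.

## 5 Further remarks

### 5.1 Improving accuracy in smoother models

With more derivatives the bias can be reduced by extrapolation, a device used for kernel estimators by Schucany and Sommers (1977). Let $\beta=2r+1$ and $h=0$, and replace $p+6$ by $p+2\beta$ in (7). For $s=1,\dots,r$ run the algorithm from the same prior draws, multiplying every jitter by $s$, and call the result $\check F^{[s]}$. Let $\omega_1,\dots,\omega_r$ solve

$$\sum_s\omega_s=1,\qquad\sum_s\omega_ss^{2i}=0\quad(1\le i<r).$$

**Proposition 3** *Let Assumption 1 hold with $\beta=2r+1$, and let $n\ge2$ and $m\le n^{1/(p+2\beta)}$. Then*

$$\operatorname{risk}\Big(\sum_s\omega_s\check F^{[s]}\Big)\le C\,m^{2\beta-2}\,n^{-2\beta/(2\beta+p)} .$$

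Proof. See Appendix A.6.

This attains the exponent in Theorem 3, with a loss of a power of $\log R$. The exponent approaches the Monte Carlo value of one as $\beta$ grows. For $r>1$ some $\omega_s$ are negative, so the output is an estimate of $F$ and not a sample.

### 5.2 Limitations

Assumption 1 asks more of the model than FS do. It excludes likelihoods with a ridge or with several separated peaks of equal height. The dimension is fixed, and our constants grow with it.

Theorem 3 concerns the worst case over widths $2^{-m}$ and above. It does not say that $n^{-6/(p+6)}$ is the best rate at each very small width taken separately.

Finally, we treat static states and non-random bandwidths. We make no claim about shrinkage, or about filters which resample after every observation.

## 6 Conclusion

Jitter added after the whole likelihood has been applied smooths the output and gives the second order gain found by FS. Jitter added while most of the likelihood is still to come can change the rate, and for this purpose it should be much larger.

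In smooth models with a single peak of width at least $2^{-n^{1/(p+6)}}$, the rule is to jitter by a fraction $n^{-1/(p+6)}$ of the current posterior width. Jittering stops when it reaches the width of the final posterior. This caps the effect of $R$ on the mean squared error and attains the minimax rate.

## A Appendix

### A.1 Proof of Proposition 1

Here $c$ denotes positive constants depending only on $p$, and subscripts on particles are coordinates. By (3) it is enough to prove the lower bound $c\min\{1,1/(n\sigma^p)\}$.

Let $B=(-\sigma,\sigma]^p$ and $Q=2^{p+2}$. The posterior is $N(0,\sigma^2(1+\sigma^2)^{-1}I_p)$, which gives $B$ mass at least $2^{-p}$. The mass of $B$ is an alternating sum of $2^p$ values of the distribution function. So the risk is at least $c$ whenever, with probability at least $1/2$, $\widehat F$ gives $B$ mass at most $2^{-p-1}$. This happens in two cases.

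First, if $h_1>Q\sigma$, every kernel gives $B$ mass at most $2\sigma/(h_1\sqrt{2\pi})\le1/Q$.

Second, suppose $n\sigma^p\le1/(2Q^p)$. A prior draw lies in $[-Q\sigma,Q\sigma]^p$ with probability at most $(Q\sigma)^p$, so with probability at least $1/2$ none does. A normal density is at most $1/(2x)$ at distance $x$ from its mean. On this event every kernel therefore gives $B$ mass at most $1/(Q-1)$.

There remains the case $h_1\le Q\sigma$ and $n\sigma^p>1/(2Q^p)$. At $a=(0,\infty,\dots,\infty)$,

$$\widehat F(a)-F(a|y)=\sum_iW^{(i)}\left\{\Phi(-\alpha_1^{(i)}/h_1)-\tfrac12\right\}.$$

Given the absolute values of all the coordinates, the weights are fixed and the terms have independent symmetric signs. The mean squared error is thus at least

$$\{\Phi(1/Q)-\tfrac12\}^2\,n\,\mathrm E\left[(W^{(1)})^2I(\alpha^{(1)}\in[\sigma,2\sigma]^p)\right].$$

The unnormalised weights $\exp\{-|\alpha^{(i)}|^2/(2\sigma^2)\}$ are at most one and have mean at most $\sigma^p$. On the cube $[\sigma,2\sigma]^p$, which has prior probability at least $c\sigma^p$, the weight is at least $e^{-2p}$. Jensen's inequality, applied to the sum of the other $n-1$ weights, bounds the last display below by $c\,n\sigma^p/(1+n\sigma^p)^2$. In the present case this is at least $c/(n\sigma^p)$. □

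### A.2 Two lemmas

Translate so that $\alpha^*=0$. We view stage $k$ on its own scale by writing

$$l_k(u)=\ell_k(2^{-k}u),\qquad d_k(u)=\min(|u|,2^k).$$

Assumption 1(iii) implies $|\nabla U_k(0)|\le K2^k$. Together with (ii) and (iii) this gives

$$|\nabla\log l_k(u)|\le K+\kappa|u|,\qquad e^{-K|u|-\kappa|u|^2}\le l_k(u)\le e^{Kd_k(u)-d_k(u)^2/\kappa}.\tag{8}$$

For a function $g$ on $\mathbb R^p$, and $\epsilon\sim N(0,I_p)$, define

$$Sg(u)=\mathrm Eg(u+\eta\epsilon),\qquad T_kg=S[\,l_k\,g(\cdot/2)\,],\qquad T_{j,k}=T_k\cdots T_{j+1},$$

with $T_{k,k}$ the identity. The operator $T_k$ rescales, weights and jitters an unnormalised density. Put

$$\lambda_k=T_{0,k}f,\qquad\lambda_k^0(u)=(f\ell_1\cdots\ell_k)(2^{-k}u).$$

Then $\lambda_k^0$ is the value of $\lambda_k$ when $\eta=0$, and $T_k\lambda^0_{k-1}=S\lambda_k^0$. Finally let

$$\|g\|_*=\|g\|_\infty+\|g\|_1,\qquad D_{j,k}(g)=|g(0)|+(2^{j-k}+\eta)\|\nabla g\|_\infty .$$

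**Lemma 1** *Let $0\le\eta\le1/m$, $0\le j\le k\le m$ and $r_0=1/(4\kappa^2)$.*

*(a) $\|T_{j,k}g\|_*\le C\|g\|_*$.*

*(b) If $g$ is continuously differentiable with bounded gradient, then on the unit ball $T_{j,k}g$ and its gradient are bounded by $C\,D_{j,k}(g)$.*

*(c) $\lambda_k(u)\ge1/C$ for $|u|\le r_0$.*

*(d) The derivatives of $\lambda_k^0$ up to order three are bounded by $C$, and $\|\nabla^2\lambda_k^0\|_1\le C$.*

Proof. Parts (a) and (b) are immediate if $j=k$, and parts (c) and (d) are immediate if $k=0$. So let $j<k$. Take independent $N(0,I_p)$ vectors $\epsilon_{j+1},\dots,\epsilon_k$ and set $\epsilon_j=0$. Unwinding the definition gives

$$T_{j,k}g(u)=\mathrm E[g(u_j)\Pi],\qquad\Pi=\prod_{i=j+1}^kl_i(u_i),\tag{9}$$

where $u_k=u+\eta\epsilon_k$ and $u_i=u_{i+1}/2+\eta\epsilon_i$ for $j\le i<k$. Thus

$$u_i=2^{i-k}u+\eta\zeta_i,$$

where $\zeta_i$ does not depend on $u$ and has independent centred normal coordinates of variance at most $4/3$.

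We have $d_i(u_i)\le d_{i+1}(u_{i+1})/2+\eta|\epsilon_i|$, and so

$$\sum_{i=j+1}^kd_i(u_i)\le2d_k(u_k)+2\eta\sum_i|\epsilon_i| .$$

Apply the upper bound in (8), keeping the negative quadratic term only for $i=k$. With $Y=\exp(2K\eta\sum_i|\epsilon_i|)$ this yields

$$\Pi\le Ye^{2Kd_k(u_k)-d_k(u_k)^2/\kappa}\le CYe^{-d_k(u_k)^2/(2\kappa)}.\tag{10}$$

By Jensen's inequality and $m\eta\le1$,

$$\mathrm EY^2\le\left(\mathrm Ee^{4K|\epsilon|}\right)^{m\eta}\le C .$$

(a) The bound on the supremum follows from $\Pi\le CY$. For the integral, fix the $\epsilon_i$ and change variable from $u$ to $u_k$, noting that $u_j$ is $2^{j-k}u_k$ plus a constant. Splitting the integral at $|u_k|=2^k$ gives

$$\|T_{j,k}g\|_1\le C\,\mathrm EY\left\{\|g\|_\infty+2^{kp}e^{-4^k/(2\kappa)}\|g\|_1\right\}\le C\|g\|_* .$$

(b) Write $D=D_{j,k}(g)$. For $|u|\le1$,

$$|g(u_j)|\le D(1+|\zeta_j|),\qquad|\nabla_u\,g(u_j)|\le D,\qquad|\nabla_u\log\Pi|\le\sum_i2^{i-k}(K+\kappa+\kappa|\zeta_i|).$$

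The last sum has fourth moment at most $C$. Differentiate (9) under the expectation, and use $\Pi\le CY$ and Hölder's inequality.

(c) Take $j=0$ and $|u|\le r_0$. The event $\Omega=\{|\zeta_0|\le r_0\}$ has probability bounded below in terms of $p$ and $\kappa$. On it $|u_0|\le2r_0$, so $f(u_0)\ge1/(2\kappa)$. By (8), $\Pi\ge e^{-Y'}$ with $Y'=\sum_i(K|u_i|+\kappa|u_i|^2)$. Since $m\eta\le1$, we have $\mathrm EY'\le cK$ for some $c=c(p,\kappa)$. Jensen's inequality conditional on $\Omega$ gives

$$\lambda_k(u)\ge\frac{\Pr(\Omega)}{2\kappa}\exp\left\{-\frac{\mathrm EY'}{\Pr(\Omega)}\right\}\ge\frac1C .$$

(d) Write $\lambda_k^0(u)=f(2^{-k}u)e^{-V(u)}$, where $V(u)=\sum_{i\le k}U_i(2^{-k}u)$. The second and third derivatives of $V$ are bounded by $2\kappa$. Also $V\ge-\kappa K^2$, by (10) with $\eta=0$. Evaluating $V$ at $u-\nabla V(u)/(2\kappa)$ therefore shows that

$$|\nabla V|^2\le4\kappa(V+\kappa K^2).$$

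Hence the derivatives of $e^{-V}$ up to order three are bounded by $Ce^{-V/2}$, which by (10) is at most $Ce^{-d_k^2/(4\kappa)}$. The product rule gives the uniform bounds. Splitting the integral at $|u|=2^k$, as in (a), gives the $L^1$ bound. □

We can now verify (3). Let $L=\ell_1\cdots\ell_m$. Parts (a) and (c) with $\eta=0$ show that $\int fL$ and $\int(fL)^2$ lie between $2^{-mp}/C$ and $C2^{-mp}$. Since $f\le\kappa$ and $L\le C$, so does $\int fL^2$. Finally $R=\int fL^2/(\int fL)^2$.

From here on $\eta=2^{-b}$, and the condition $m\le2^b$ says that $\eta\le1/m$. On the scale of stage $J$, the final weight function is

$$q(u)=(\ell_{J+1}\cdots\ell_m)(2^{-J}u).$$

Use (10) without jitter, with $j=J$ and $k=m$, at the point $u/\eta$. Together with the lower bound in (8) this gives

$$q(u)\le C\exp\left\{-\frac{\min(|u|,1)^2}{2\kappa\eta^2}\right\}\ \text{ for all }u,\qquad q(u)\ge\frac1C\ \text{ for }|u|\le\eta.\tag{11}$$

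With Lemma 1(c), it follows that

$$\int q|g|\le C\eta^p\|g\|_*,\qquad\int q\lambda_J\ge\frac{\eta^p}C,\qquad\int q\lambda_J^0\ge\frac{\eta^p}C.\tag{12}$$

For a given $a$ define

$$\widetilde F_0(a)=\frac{\int I(2^{-J}u\le a)\,q\lambda_J\,\mathrm du}{\int q\lambda_J\,\mathrm du},\qquad\xi(u)=I(2^{-J}u\le a)-\widetilde F_0(a).$$

Then $|\xi|\le1$ and $\int\xi q\lambda_J=0$. The next lemma measures how much of a disturbance $g$ at stage $j$ survives the final normalisation. It controls both the bias and the variance.

**Lemma 2** *For $0\le j\le J$ and $g$ as in Lemma 1(b),*

$$\left|\int\xi\,q\,T_{j,J}g\right|\le C\eta^p\left\{\eta D_{j,J}(g)+\eta^4\|g\|_*\right\}.$$

Proof. Let $\theta=T_{j,J}g(0)/\lambda_J(0)$. By Lemma 1, $|\theta|\le C\min\{D_{j,J}(g),\|g\|_*\}$. The integral is unchanged if $T_{j,J}g$ is replaced by $g_1=T_{j,J}g-\theta\lambda_J$.

Now $g_1(0)=0$ and $D_{0,J}(f)\le3\kappa$. So Lemma 1(b) gives $|g_1(u)|\le CD_{j,J}(g)|u|$ on the unit ball. By (11) the ball contributes at most $C\eta^{p+1}D_{j,J}(g)$.

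Outside the ball $q\le C\eta^{p+4}$, while $\|g_1\|_1\le C\|g\|_*$ by Lemma 1(a). □

### A.3 Proof of Theorem 1

We first take $h=0$ and $\widetilde F=\widetilde F_0$. All bounds are uniform in $a$.

**The bias.** Put $B_j=\int\xi\,q\,T_{j,J}\lambda_j^0$. Then $B_0=0$ and

$$F(a|y)-\widetilde F_0(a)=\frac{B_J}{\int q\lambda_J^0}.$$

In particular there is no bias if $J=0$. For $1\le j\le J$ write

$$S\lambda_j^0=(1+\theta_j)\lambda_j^0+g_j,\qquad\theta_j=\frac{S\lambda_j^0(0)-\lambda_j^0(0)}{f(0)}.$$

Since $\lambda_j^0(0)=f(0)$, we have $g_j(0)=0$. By Lemma 1(d), Taylor's theorem and $\mathrm E\epsilon=0$, both $S\lambda_j^0-\lambda_j^0$ and its gradient are bounded by $C\eta^2$. Therefore

$$|\theta_j|\le C_0\eta^2,\qquad D_{j,J}(g_j)\le C\eta^2(2^{j-J}+\eta),\qquad\|g_j\|_*\le C,$$

where $C_0$ is a constant of the same form as $C$. If $C_0\eta>1/2$ the bias is at most $1<(2C_0\eta)^3$, as required. So assume $|\theta_j|\le\eta/2$, which implies $(1+\theta_j)^{-1}\le e^\eta$.

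As $T_j\lambda^0_{j-1}=S\lambda^0_j$,

$$B_{j-1}=(1+\theta_j)B_j+\int\xi\,q\,T_{j,J}g_j .$$

Lemma 2 then gives

$$|B_j|\le e^\eta\left\{|B_{j-1}|+C\eta^{p+3}(2^{j-J}+\eta)\right\}.$$

Because $J\eta\le1$, iterating yields $|B_J|\le C\eta^{p+3}$. With (12) this proves (5) for $h=0$.

**The effect of one particle.** Let $G_k=\ell_k$ for $k\le J$, and let $G_{J+1}=\ell_{J+1}\cdots\ell_m$. Consider the random walk $X_1\sim f$, $X_{k+1}=X_k+\eta2^{-k}\epsilon_k$. For $1\le j\le k\le J+1$ define

$$Z_0=1,\qquad Z_k=\mathrm E\prod_{i=1}^kG_i(X_i),\qquad\psi_{j,k}(x)=\frac{Z_{j-1}}{Z_k}\,\mathrm E\Big[\prod_{i=j}^kG_i(X_i)\,\Big|\,X_j=x\Big].$$

Define $\psi_j^a$ in the same way as $\psi_{j,J+1}$, but with the extra factor $I(X_{J+1}\le a)-\widetilde F_0(a)$ inside the conditional expectation. Thus $|\psi_j^a|\le\psi_{j,J+1}$.

For $k\le J$, the law of $X_{k+1}$ weighted by $G_1(X_1)\cdots G_k(X_k)$ has density $\lambda_k(2^k\,\cdot)$. So

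$$Z_k=2^{-kp}\int\lambda_k\quad(k\le J),\qquad Z_{J+1}=2^{-Jp}\int q\lambda_J .$$

By Lemma 1 and (12), these are within a factor $C$ of $2^{-kp}$ and $2^{-mp}$ respectively.

For $j\le J$ let $g_x$ be the $N(2^jx,\eta^2I_p)$ density. Given $X_j=x$, the density of $X_{j+1}$ is $2^{jp}g_x(2^j\,\cdot)$. Hence

$$\psi_{j,k}(x)=\frac{Z_{j-1}}{Z_k}\,\ell_j(x)\,2^{(j-k)p}\int T_{j,k}g_x\qquad(k\le J),$$

$$\psi_j^a(x)=\frac{Z_{j-1}}{Z_{J+1}}\,\ell_j(x)\,2^{(j-J)p}\int\xi\,q\,T_{j,J}g_x ,$$

and $\psi_{j,J+1}$ is the second expression without $\xi$. The factors in front of the two integrals are at most $C$ and $C\eta^{-p}$. Moreover,

$$\|g_x\|_*\le C\eta^{-p},\qquad D_{j,J}(g_x)\le C\eta^{-p-1}(2^{j-J}+\eta).$$

Lemma 1(a), (12) and Lemma 2 now give

$$\|\psi_{j,k}\|_\infty\le C_1\eta^{-p},\qquad\|\psi_j^a\|_\infty\le C\eta^{-p}(2^{j-J}+\eta),\tag{13}$$

with $C_1$ of the same form as $C$. These bounds also hold for $j=J+1$, since $G_{J+1}\le C$ and $Z_J/Z_{J+1}\le C\eta^{-p}$.

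**The normalising constants.** Let $\mathcal G_j$ be generated by the particles of stages $1,\dots,j$. Given $\mathcal G_{j-1}$, the particles of stage $j$ are independent and identically distributed. Put

$$N_0=1,\qquad N_k=\frac1{Z_k}\prod_{j=1}^k\Big\{\frac1n\sum_iG_j(\alpha_j^{(i)})\Big\}.$$

For fixed $k\le J+1$ let

$$M_0=1,\qquad M_j=\frac{N_{j-1}}n\sum_i\psi_{j,k}(\alpha_j^{(i)}),\quad1\le j\le k .$$

The resampling rule and the identity

$$G_j(x)\,\mathrm E\psi_{j+1,k}(x+\eta2^{-j}\epsilon)=\frac{Z_j}{Z_{j-1}}\psi_{j,k}(x)$$

show that $(M_j)$ is a martingale. Its last value is $M_k=N_k$.

Let $\rho=C_1/(n\eta^p)$. If $72m\rho>1$ then (6) is trivial, because its left side is at most one. So assume $72m\rho\le1$.

The average of $n$ independent copies of a variable with values in $[0,n\rho]$ and mean $\mu$ has fourth central moment at most $3\rho^2\mu^2+\rho^3\mu$. Writing $\Delta_j=M_j-M_{j-1}$, we obtain

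$$\mathrm E[\Delta_j^4\,|\,\mathcal G_{j-1}]\le3\rho^2N_{j-1}^2M_{j-1}^2+\rho^3N_{j-1}^3M_{j-1}.$$

Let $A=\max_{0\le k\le J+1}(\mathrm EN_k^4)^{1/4}$, which is finite because the $G_j$ are bounded. Since $\mathrm EM_{j-1}^4\le\mathrm EN_k^4\le A^4$, Hölder's inequality gives $(\mathrm E\Delta_j^4)^{1/2}\le2\rho A^2$.

For martingale differences, $\mathrm E(\sum\Delta_j)^4\le81\,\mathrm E(\sum\Delta_j^2)^2$ (Burkholder (1988)). By Minkowski's inequality and $J+1\le m$,

$$\{\mathrm E(N_k-1)^4\}^{1/2}\le9\sum_j(\mathrm E\Delta_j^4)^{1/2}\le18m\rho A^2\le A^2/4 .$$

This holds for each $k$, so $A\le1+A/2$ and $A\le2$. Markov's inequality then gives

$$\Pr(N_{J+1}<1/2)\le16(72m\rho)^2.\tag{14}$$

**The variance.** Take $k=J+1$. Define $M_j^a$ like $M_j$, with $\psi_j^a$ in place of $\psi_{j,J+1}$. This is also a martingale, with

$$M_0^a=0,\qquad M_{J+1}^a=N_{J+1}\{\check F(a)-\widetilde F_0(a)\}.$$

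Since $(\psi_j^a)^2\le\|\psi_j^a\|_\infty\psi_{j,J+1}$, its $j$th increment has conditional variance at most $\|\psi_j^a\|_\infty N_{j-1}M_{j-1}/n$. By (13), $A\le2$ and $m\eta\le1$,

$$\mathrm E(M_{J+1}^a)^2\le\frac{A^2}n\sum_{j=1}^{J+1}\|\psi_j^a\|_\infty\le\frac C{n\eta^p}.$$

Finally,

$$\{\check F(a)-\widetilde F_0(a)\}^2\le4(M_{J+1}^a)^2+I(N_{J+1}<1/2).$$

Together with (14) this proves (6) for $h=0$.

**The final smoothing.** For $h>0$, $\check F$ is the convolution of its unsmoothed version with $N(0,h^2I_p)$. Let $\widetilde F$ be the same convolution of $\widetilde F_0$. By Jensen's inequality, convolution increases neither the left side of (6) nor the uniform distance between two distribution functions.

It remains to compare $F$ with its own convolution. The posterior density of $2^m\alpha$ is $\lambda_m^0/\int\lambda_m^0$, and by Lemma 1(c) and (d) its second derivative has $L^1$ norm at most $C$. By Taylor's theorem, convolution with $N(0,(2^mh)^2I_p)$ changes this density by at most $C(2^mh)^2$ in $L^1$. This completes the proof of (5). □

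### A.4 Proof of Theorem 3

Let $m'=\min\{m,\lceil\log_2n/(p+2\beta)\rceil\}$, and use the likelihood of Example 1 with $m'$ factors and $\sigma=2^{-m'}$. Put

$$\tau=2^{-p/2-\beta}(n\sigma^p)^{-1/2}.$$

Since $\sigma\ge n^{-1/(p+2\beta)}/2$, we have $\tau\le\sigma^\beta\le1/8$.

Fix a smooth function $\chi$, supported in the unit ball, with $|\chi|\le1$. Take it to be odd in the first coordinate, non-negative where that coordinate is negative, and not identically zero. Let $f_0$ be the $N(0,I_p)$ density and let

$$f_1(\alpha)=f_0(\alpha)\{1+\tau\chi(\alpha/\sigma)\}.$$

Then $f_1$ is a density and $f_1(0)=f_0(0)$. As $\tau\le\sigma^\beta$, both priors satisfy Assumption 1(i) once $\kappa$ exceeds a constant depending on $p$ and $\beta$. So both models lie in $\mathcal M_\beta(m)$.

The Kullback–Leibler divergence between the two laws of the $n$ draws is at most

$$n\int\frac{(f_1-f_0)^2}{f_0}\le n\tau^2\sigma^p\le\frac1{64}.$$

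By Pinsker's inequality their total variation distance is less than $1/2$.

The two marginal likelihoods are equal, because $\chi$ is odd. Under $f_0$ the posterior of $\alpha/\sigma$ is centred normal, with coordinate variance between $4/5$ and $1$. Hence at $a=(0,\infty,\dots,\infty)$ the two posterior distribution functions differ by some $\Delta\ge c\tau$.

For any estimator, the two squared errors at $a$ sum to at least $\Delta^2/2$. Integrating against the smaller of the two sampling densities shows that one of the mean squared errors is at least $\Delta^2/8$. Finally, $\tau^2$ is a constant multiple of $2^{m'p}/n$, and

$$2^{m'p}/n\ge\min\{2^{mp}/n,\ n^{-2\beta/(2\beta+p)}\}.\qquad\square$$

### A.5 Proof of Proposition 2

Whatever the value of $t$, the function $U_k$ is a sum of $v(y_i,\cdot)$ over $4^{k-1}<i\le t'$, for some $t'$ with $4^k\le t'<4^{k+1}$. For $k=1$ the sum starts at $i=1$. Each $U_k$ is thus a difference of two partial sums. The following statements hold almost surely and uniformly in $t'$, with positive constants $c_1,c_2,\dots$ which may depend on the data sequence.

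By (a) and the strong law, $\|\nabla^jU_k\|\le c_14^k$ for $j=2,3$. This gives Assumption 1(ii).

By (b), the strong law and the law of the iterated logarithm, for all large $k$,

$$\nabla^2U_k(\alpha^*)\ge c_24^kI_p,\qquad|\nabla U_k(\alpha^*)|\le c_32^k\sqrt{\log(k+1)}.$$

Taylor's theorem then gives (iii) for large $k$ and $|\alpha-\alpha^*|\le\delta$, where $\delta\le1$ is a small enough rational and $K$ is a multiple of $\sqrt{\log(m+1)}$.

For $|\alpha-\alpha^*|\ge\delta$, divide the whole sequence into consecutive groups of $t_0$ observations, with $t_0$ as in (c). A block consists of complete groups and at most $2t_0$ other observations. Bound each piece below by its infimum over this region. The strong law applies to the complete groups. The other observations contribute at least $-o(4^k)$, because $\inf_\alpha v(y_i,\alpha)$ is integrable. Hence $U_k\ge c_44^k$ in this region for large $k$, which gives (iii) there.

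Only finitely many pairs $(k,t')$ remain. For each of them $U_k$ is bounded below, continuously differentiable and zero at $\alpha^*$. So $U_k\ge-c_5d$, and (iii) holds after enlarging $K$.

Assumption 1 therefore holds at every $t$, with a fixed $\kappa$ and with $K^2=c_6\log(m+1)$. The constant in Theorem 2 is then at most $(m+1)^{c_7}$, which proves the result when $m\le n^{1/(p+6)}$. Otherwise $m^6n^{-6/(p+6)}>1$, and the result holds because the risk is at most one. □

### A.6 Proof of Proposition 3

As in Theorem 2, $m\eta\le1$ and $m^2/(n\eta^p)\le2^{p+2}$. Replacing each $\epsilon_i$ by $s\epsilon_i$ changes only the constants in Lemmas 1 and 2 when $|s|\le r$, and only the constants in the proof of (6) when $1\le s\le r$. Let $\widetilde F^{[s]}$ be the corresponding version of $\widetilde F_0$. Then for $s=1,\dots,r$,

$$\mathrm E\{\check F^{[s]}(a)-\widetilde F^{[s]}(a)\}^2\le\frac C{n\eta^p}\le Cn^{-2\beta/(2\beta+p)}.$$

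If $J=0$ there is no bias and we are done. So let $J\ge1$, in which case $\eta\le n^{-1/(p+2\beta)}$.

Let $\lambda(u,s)$ be the corresponding version of $\lambda_J(u)$. By (9),

$$\lambda(u,s)=\mathrm E[f(u_0)\Pi],\qquad u_k=2^{k-J}u+s\eta\zeta_k .$$

This is even in $s$, and $\lambda(\cdot,0)=\lambda_J^0$.

Let $|u|\le1$ and $|s|\le r$. The derivatives of $\log l_k$ of orders $1,\dots,\beta$ are bounded at $u_k$ by $\Gamma_k=K+2\kappa+\kappa r|\zeta_k|$. Hence

$$|\partial_s^i\log\Pi|\le\eta^i\sum_k|\zeta_k|^i\Gamma_k\quad(1\le i\le2r),$$

$$|\nabla_u\partial_s^i\log\Pi|\le\eta^i\sum_k2^{k-J}|\zeta_k|^i\Gamma_k\quad(0\le i\le2r).$$

In any fixed moment norm both right sides are at most $C(m\eta)^i$. The same is true of the corresponding derivatives of $f(u_0)$. The chain and product rules, (10) and Hölder's inequality now give

$$|\partial_s^i\lambda(u,s)|+|\nabla_u\partial_s^i\lambda(u,s)|\le C(m\eta)^i,\qquad0\le i\le2r.\tag{15}$$

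Let $\nu$ be the probability measure on the unit ball with density proportional to $q$. Write $I_a(u)=I(2^{-J}u\le a)$ and $\bar I=\int I_a\,\mathrm d\nu$, and define

$$H(s)=\frac{\int I_a(u)\lambda(u,s)\,\mathrm d\nu}{\int\lambda(u,s)\,\mathrm d\nu}=\bar I+\frac{\int\{I_a(u)-\bar I\}\{\lambda(u,s)-\lambda(0,s)\}\,\mathrm d\nu}{\int\lambda(u,s)\,\mathrm d\nu}.$$

By (11) and Lemma 1, restricting to the unit ball has a small effect:

$$|H(s)-\widetilde F^{[s]}(a)|\le C\eta^{-p}e^{-1/(2\kappa\eta^2)}\le C\eta^\beta .$$

This includes $s=0$, where $\widetilde F^{[0]}=F$.

The same two results show that $\int|u|\,\mathrm d\nu\le C\eta$ and that the denominator of $H$ is at least $1/C$. By (15), the $i$th derivative of the denominator is at most $C(m\eta)^i$, and that of the last numerator is at most $C\eta(m\eta)^i$. Hence $|H^{(2r)}|\le C\eta(m\eta)^{2r}$ on $[-r,r]$.

Since $H$ is even, Taylor's theorem and the equations defining the $\omega_s$ give

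$$\Big|\sum_s\omega_s\widetilde F^{[s]}(a)-F(a|y)\Big|\le Cm^{2r}\eta^\beta .$$

Squaring this and combining it with the variance bound proves the result. □
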